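\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\clip}{clip}

\title{A short proof of the Flow Matching rate for perturbed Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{center}
\begin{minipage}{0.8\textwidth}
Flow Matching generates samples by solving an ODE whose vector field is fitted by least squares. For bounded $C^2$ perturbations of a Gaussian and ReLU networks, Kunkel obtained the Wasserstein-$1$ rate $n^{-(1+\alpha)/(d+4\alpha+5+\eta)}$ up to logarithms, where $\alpha\le 1$ and $\eta>0$. We give an elementary and self-contained proof. A rotation of data and noise writes the true vector field in terms of a ratio of two Gaussian averages, from which its Lipschitz constant and its second derivatives can be read off. Piecewise linear interpolation and Hoeffding's inequality then give the rate. The argument also allows $\eta=0$ and networks of constant depth.
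\end{minipage}
\end{center}

\section{Introduction}
A generative model turns a latent variable $Z\sim\mathcal N(0,I_d)$ into an approximate sample from an unknown distribution $\PP^*$ on $\R^d$. In Flow Matching \citep{lipman}, a vector field $\hat v$ is fitted to $n$ observations from $\PP^*$, and the output is $\hat\psi_1(Z)$, where
\begin{equation}\label{eq:ode}
\frac{\mathrm d}{\mathrm dt}\hat\psi_t(x)=\hat v_t(\hat\psi_t(x)),\qquad \hat\psi_0(x)=x .
\end{equation}
Suppose that $\PP^*$ has a density proportional to $\exp(-|x|^2/2-a(x))$ with $\|a\|_{C^2}<\infty$. The main theorem of \citet[Section 4]{kunkel} states that ReLU networks of logarithmic depth and polynomial size achieve, with probability $1-1/n$,
\begin{equation}\label{eq:goal}
\W_1(\PP^*,\PP^{\hat\psi_1(Z)})\le\polylog(n)\,n^{-\frac{1+\alpha}{d+4\alpha+5+\eta}} .
\end{equation}
Here $\eta>0$ is arbitrary and $\alpha\in(0,1]$ is a Besov smoothness of the density. The best value $\alpha=1$ is admissible for all these targets.

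The original proof studies the true vector field $v$ through the posterior law of the data given a noisy version. Its Jacobian is controlled by the Holley--Stroock principle, a Cram\'er--Rao type computation and a Brascamp--Lieb type covariance estimate. Derivatives of arbitrarily high order are then bounded by negative powers of the final noise level $\sigma_{\min}$, using cumulants and a log-Sobolev inequality. These bounds enter a Sobolev approximation theorem for networks and a Bernstein-type oracle inequality.

We use none of these tools. The key observation is that the derivatives of $v$ up to order two, in space and in time, grow only like powers of $\log(1/\sigma_{\min})$, and that two derivatives are enough. They are read off from one explicit formula, Lemma~\ref{lem:formula}. Linear interpolation on a grid of mesh $h$ then has error $h^2$ and almost preserves the Lipschitz constant. It is a ReLU network with about $h^{-(d+1)}$ weights. By Hoeffding's inequality, the squared error of $\hat v$ is therefore at most
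\[
h^4+\big(h^{-(d+1)}/n\big)^{1/2}
\]
up to logarithms. The choice $h=n^{-1/(d+9)}$ gives the rate $n^{-2/(d+9)}$, which is \eqref{eq:goal} with $\alpha=1$ and $\eta=0$. Beyond calculus and basic ODE theory, the proof relies only on the inequalities of Gr\"onwall and Hoeffding and on the dual formula for $\W_1$.

\paragraph{Further related work}
The ingredients are known separately, and our contribution is to show that together they suffice. The polar coordinates for the schedule are those of \citet{shaul}; see also \citet{salimans}. The rotation underlies Mehler's formula and the Maurey--Pisier proof of Gaussian concentration \citep{pisier}. The nonlinear part of our formula is, up to a time change, the heat flow field of \citet{kim}, which \citet{neeman} studied for perturbed Gaussians. \citet{wang} split off the Gaussian part of the score in diffusion models, and \citet{steph} proves Lipschitz bounds for much more general targets. ReLU networks for linear interpolation on a grid appear in \citet{yarotsky} and, with control of the Lipschitz constant, in \citet{hong}. We describe the interpolant by random rounding, as is usual for the extension of \citet{lovasz}. Our count of sparse networks follows \citet{sh}.

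Faster rates are by now available for other Flow Matching estimators. For the linear schedule and a velocity of spatial smoothness $r\geq2$, \citet{gao} obtain $n^{-r/(d+2r)}$ in $\W_2$. They use cumulant bounds, a holomorphic extension in time and a multiscale ReLU sieve. \citet{gaojiao} reach the minimax exponent on a cube. Their Table~1 also reports a nearly minimax result of Gonz\'alez-Sanz et al.\ for perturbed Gaussians and GroupSort networks. Our aim is a short proof of \eqref{eq:goal} for the schedule, loss and networks for which it was stated.

\paragraph{Outline}
Section~\ref{sec:setting} defines the estimator and reduces its Wasserstein error to a regression error. Section~\ref{sec:field} contains the formula for $v$ and its consequences. The rate is derived in Section~\ref{sec:rate} and discussed in Section~\ref{sec:outlook}. The proofs are collected in Section~\ref{sec:proofs}.

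\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\Lip$ for the smallest Lipschitz constant, $\varphi$ for the density of $\mathcal N(0,I_d)$ and $s_+=\max(s,0)$. A prime denotes a time derivative. The norm $\|\cdot\|_{C^2}$ is the largest supremum norm of the partial derivatives of order at most two. For a coupling $(X,\bar X)$ of two laws and a $1$-Lipschitz function $h$, consider $\E|X-\bar X|$ and $\E[h(X)-h(\bar X)]$. The distance $\W_1$ is the infimum of the former and the supremum of the latter.

Constants $C$, also those hidden in $\lesssim$, depend only on $d$ and on the numbers $L$ and $K$ fixed below. The symbol $\polylog(n)$ stands for $C\log(n)^C$. Throughout, $n$ exceeds a threshold that depends only on $d$, $L$ and $K$.

\section{The estimator and its Wasserstein error}\label{sec:setting}
Let $Y_1,\dots,Y_n$ be independent with distribution $\PP^*$ and density $p^*$. The conditional probability path is $p_t(\cdot|y)=\mathcal N(ty,\sigma_t^2I_d)$ for $t\in[0,1]$. The following is assumed in all statements.

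\begin{assumption}\label{ass}
We have $p^*(x)\propto\exp(-|x|^2/2-a(x))$ with $a\in C^2$ and $\|a\|_{C^2}\le L$. Moreover, $\sigma_t=(\sigma_{\min})^t$ with $1/n\le\sigma_{\min}<1$.
\end{assumption}

Thus $p^*=f\varphi$, where $f=e^{-a}/\E[e^{-a(Z)}]$ satisfies
\begin{equation}\label{eq:f}
e^{-2L}\le f\le e^{2L},\qquad \|f\|_{C^2}\lesssim1 .
\end{equation}
Let $Y\sim\PP^*$ and $Z\sim\mathcal N(0,I_d)$ be independent of each other and of the data, and put $X_t=tY+\sigma_tZ$. The conditional vector field $v_t(x|y)=\frac{\sigma_t'}{\sigma_t}(x-ty)+y$ satisfies $v_t(X_t|Y)=X_t'$. Hence the true vector field and the Flow Matching loss of a candidate $w$ at an observation $y$ are
\[
v_t(x)=\E[X_t'\mid X_t=x],\qquad
g(w,y)=\int_0^1\E\big|w_t(ty+\sigma_tZ)-y-\sigma_t'Z\big|^2\dd t .
\]
Set $\Psi(w)=\E[g(w,Y)]$ and $\Psi_n(w)=\frac1n\sum_{i=1}^ng(w,Y_i)$. The estimator $\hat v$ is any minimizer of $\Psi_n$ over a class $\M$, and $\hat\psi$ is its flow \eqref{eq:ode}. We allow $\hat v$ to miss the infimum by $1/n$, so that it always exists. As conditional expectation is an orthogonal projection,
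\begin{equation}\label{eq:pyth}
\Psi(w)=\|w-v\|_2^2+\Psi(v),\qquad\text{where}\quad\|w\|_2^2\coloneqq\int_0^1\E|w_t(X_t)|^2\dd t .
\end{equation}
The next bound is standard, see \citet{albergo} and \citet{kt}. We include its short proof.

\begin{proposition}\label{prop:decomp}
Let $w\colon[0,1]\times\R^d\to\R^d$ be Lipschitz continuous, with flow $\psi^w$. Then
\[
\W_1(\PP^*,\PP^{\psi^w_1(Z)})\le C\sigma_{\min}^2+\exp\Big(\int_0^1\Lip(w_t)\dd t\Big)\|w-v\|_2 .
\]
\end{proposition}

\section{Lipschitz constant and smoothness of the vector field}\label{sec:field}
Write the schedule in polar coordinates,
\[
t=r_t\sin\theta_t,\qquad\sigma_t=r_t\cos\theta_t,\qquad r_t>0,\quad\theta_t\in[0,\pi/2).
\]
This splits the motion of $X_t$ into a dilation and a rotation. Only the second part depends on the target.

\begin{lemma}\label{lem:formula}
For $t\in[0,1]$ and $x\in\R^d$,
\begin{equation}\label{eq:formula}
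v_t(x)=\frac{r_t'}{r_t}\,x+r_t\theta_t'\,G\Big(\theta_t,\frac x{r_t}\Big),\qquad
G(\theta,u)\coloneqq\frac{\E[Zf(u\sin\theta+Z\cos\theta)]}{\E[f(u\sin\theta+Z\cos\theta)]} .
\end{equation}
\end{lemma}

The function $G$ does not involve $\sigma_{\min}$, and its denominator is at least $e^{-2L}$. Moreover, the formula divides by $r_t$, which is at least of order $1/\log n$, and never by $\sigma_t$. All the regularity we need therefore follows from the chain rule.

\begin{proposition}\label{prop:reg}
The field $v$ is twice continuously differentiable in $(t,x)$. With $\Gamma_t\coloneqq\Lip(v_t)$,
\begin{enumerate}
\item[(i)] $|v_t(x)|\lesssim\log(n)(1+|x|)$;
\item[(ii)] $\sup_t\Gamma_t<\infty$ and $\exp\big(\int_0^1\Gamma_t\dd t\big)\lesssim\log(n)^2$;
\item[(iii)] on $[0,1]\times[-\log n,\log n]^d$, all second order partial derivatives of $v$ in $(t,x)$ are bounded by $\polylog(n)$.
\end{enumerate}
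\end{proposition}

The last step of the proof in \citet{kunkel} bounds $\int_0^1\Gamma_t\dd t$ by a constant. For the present schedule this constant cannot be uniform in $\sigma_{\min}$, as the next example shows. The rate \eqref{eq:goal} is unaffected, since the factor in (ii) is absorbed by $\polylog(n)$.

\begin{example}\label{ex}
Let $a=0$ and $\lambda=\log(1/\sigma_{\min})\ge1$. Then $\exp\big(\int_0^1\Gamma_t\dd t\big)\ge\lambda^2/(1+\log(\lambda)^2)$.
\end{example}

\section{Rate of convergence}\label{sec:rate}
A ReLU network with $\ell$ hidden layers is a map $w=A_\ell\circ\phi\circ\dots\circ\phi\circ A_0$ from $\R^{1+d}$ to $\R^d$. Here $\phi$ takes positive parts coordinatewise, the maps $A_j$ are affine and $A_\ell$ is linear. The weights are the entries of their matrices and shift vectors.

Fix any $K\ge4$. Let $\M_S$ be the set of networks that have at most $K\log n$ hidden layers and at most $S$ nonzero weights, all of modulus at most $n^K$, and that satisfy on $[0,1]\times\R^d$
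\begin{equation}\label{eq:class}
\|w\|_\infty\le\log(n)^K,\qquad\exp\Big(\int_0^1\Lip(w_t)\dd t\Big)\le\log(n)^K .
\end{equation}
This class does not depend on $\PP^*$ or $L$. We first bound the stochastic error and then the approximation error.

\begin{proposition}\label{prop:oracle}
Let $1\le S\le n$ and $\emptyset\ne\M\subset\M_S$. With probability at least $1-1/n$,
\[
\|\hat v-v\|_2^2\le\inf_{w\in\M}\|w-v\|_2^2+\polylog(n)\sqrt{S/n} .
\]
\end{proposition}

\begin{proposition}\label{prop:approx}
Let $n^{1/5}\le S\le n$. There is a network $\tilde v\in\M_S$ with
\[
\|\tilde v-v\|_2\le\polylog(n)\,S^{-\frac2{d+1}},\qquad\|\tilde v\|_\infty\lesssim\log(n)^2,\qquad\Lip(\tilde v_t)\le\Gamma_t+1\quad\text{for all }t .
\]
Its depth depends only on $d$, its weights are $\lesssim S^{1/(d+1)}$ in modulus, and clipping the input $x$ to $[-\log n,\log n]^d$ leaves it unchanged.
\end{proposition}

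\begin{theorem}\label{thm:main}
Grant Assumption~\ref{ass} and let $n^{1/5}\le S\le n$. Let $\M$ be $\M_S$, or any subset of it that contains $\tilde v$. Then, with probability at least $1-1/n$,
\begin{equation}\label{eq:main}
\W_1(\PP^*,\PP^{\hat\psi_1(Z)})\le C\sigma_{\min}^2+\polylog(n)\Big(S^{-\frac2{d+1}}+(S/n)^{\frac14}\Big).
\end{equation}
In particular, let $\alpha\in(0,1]$, $\eta\ge0$ and $q=d+4\alpha+5+\eta$. For $\sigma_{\min}=n^{-1/q}$ and $S=\lceil n^{(d+1+\eta)/q}\rceil$ we have, with the same probability,
\[
\W_1(\PP^*,\PP^{\hat\psi_1(Z)})\le\polylog(n)\,n^{-\frac{1+\alpha}{d+4\alpha+5+\eta}} .
\]
\end{theorem}

The freedom in $\M$ and $S$ makes the theorem cover the estimator of \citet{kunkel}. There, the networks have logarithmic depth and polynomially bounded weights. Their input is clipped at $\log n$ and their output at a level of order $\log(n)^3$. A Lipschitz restriction is in force as well, although the final statement does not repeat it: it is the hypothesis of the Gr\"onwall bound in Section~2 of that paper, and the proof of the rate uses it in the form $\Lip(\hat v_t)\le\Gamma_t+1$. By Proposition~\ref{prop:reg}(ii), such networks lie in $\M_S$ for a suitable $K$, and by Proposition~\ref{prop:approx}, $\tilde v$ is one of them. The values of $\sigma_{\min}$ and $S$ above are those of the original proof, up to a logarithmic factor in $S$ that changes only the $\polylog(n)$ in \eqref{eq:main}.

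The theorem gives slightly more than \eqref{eq:goal}. It includes $\eta=0$, hence the rate $n^{-2/(d+9)}$, and $\M$ may be restricted to a depth that depends only on $d$. Also, $\sigma_{\min}$ need not be balanced against the other terms: every value between $1/n$ and $n^{-1/q}$ gives the same rate.

\section{Limitations and outlook}\label{sec:outlook}
We do not claim that the exponent is optimal. We use only two derivatives of $v$, treat time like a spatial variable and ignore the variance of the excess loss. The brevity of Section~\ref{sec:field} rests on the two-sided bound \eqref{eq:f}, so it does not replace the covariance criteria of \citet{kunkel} or the theory of \citet{steph} for other targets. As in the original theorem, the Lipschitz constant is controlled through the class $\M$, and neither the training algorithm nor the discretization of \eqref{eq:ode} is analyzed.

\section{Proofs}\label{sec:proofs}

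\subsection{Proofs of Section~\ref{sec:setting}}
\begin{proof}[Proof of Proposition~\ref{prop:decomp}]
By Proposition~\ref{prop:reg}, whose proof is independent of this one, the flow $\psi$ of $v$ consists of $C^1$ diffeomorphisms. For a compactly supported $h\in C^1$, the function $h_t=h\circ\psi_t^{-1}$ is constant along the flow, so $\partial_th_t=-\langle\nabla h_t,v_t\rangle$. By the definition of $v$,
\[
\frac{\mathrm d}{\mathrm dt}\E[h_t(X_t)]=\E\big\langle\nabla h_t(X_t),X_t'-v_t(X_t)\big\rangle=0 .
\]
Thus $\psi_t^{-1}(X_t)$ has the law of $X_0=Z$, that is, $\psi_t(Z)$ has the law of $X_t$. Gr\"onwall's inequality gives
\[
|\psi_1^w(Z)-\psi_1(Z)|\le\exp\Big(\int_0^1\Lip(w_t)\dd t\Big)\int_0^1|(w_t-v_t)(\psi_t(Z))|\dd t,
\]
and the last integral has expectation at most $\|w-v\|_2$.

It remains to compare $X_1=Y+\sigma_{\min}Z$ with $Y$. For a $1$-Lipschitz function $h$ and $u\in\R^d$, a shift of the integration variable yields
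\[
\E[h(Y+u)+h(Y-u)-2h(Y)]=\int\big(h(y+u)-h(y)\big)\big(p^*(y)-p^*(y+u)\big)\dd y\le|u|^2\int|\nabla p^*| .
\]
Here $\int|\nabla p^*|=\E|Y+\nabla a(Y)|\lesssim1$. Averaging over the symmetric vector $u=\sigma_{\min}Z$ gives $\W_1(\PP^*,\PP^{X_1})\lesssim\sigma_{\min}^2$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:field}}
\begin{proof}[Proof of Lemma~\ref{lem:formula}]
Put $U=Y\sin\theta_t+Z\cos\theta_t$ and $V=Y\cos\theta_t-Z\sin\theta_t$. Then
\[
X_t=r_tU,\qquad X_t'=r_t'U+r_t\theta_t'V,\qquad Y=U\sin\theta_t+V\cos\theta_t .
\]
The pair $(Y,Z)$ has density $f(y)\varphi(y)\varphi(z)$, and the map $(Y,Z)\mapsto(U,V)$ is orthogonal. So $(U,V)$ has density $(u,z)\mapsto f(u\sin\theta_t+z\cos\theta_t)\varphi(u)\varphi(z)$. Hence $\E[V\mid U=u]=G(\theta_t,u)$, which is the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
By \eqref{eq:f}, the derivatives of $f(u\sin\theta+Z\cos\theta)$ of order $j\le2$ in $(\theta,u)$ are bounded by $C(1+|u|+|Z|)^j$, and those in $u$ alone are bounded by $C$. We may thus differentiate twice under both expectations in \eqref{eq:formula}. As the denominator is at least $e^{-2L}$, the quotient rule shows that $G$ is twice continuously differentiable, with
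\begin{equation}\label{eq:G}
|G|\lesssim1,\qquad\Lip(G(\theta,\cdot))\lesssim1,\qquad|\partial^kG(\theta,u)|\lesssim(1+|u|)^2
\end{equation}
for all partial derivatives $\partial^k$ of order at most two.

Let $\lambda=\log(1/\sigma_{\min})\le\log n$. For each $t$, either $t\ge1/\log n$ or $\sigma_t=e^{-\lambda t}\ge1/e$. From $r_t^2=t^2+\sigma_t^2$ and $\tan\theta_t=t/\sigma_t$ we therefore get
\begin{equation}\label{eq:polar}
\frac1{e\log n}\le r_t\le\sqrt2,\qquad r_t'=\frac{t-\lambda\sigma_t^2}{r_t},\qquad\theta_t'=\frac{(1+\lambda t)\sigma_t}{r_t^2}>0 .
\end{equation}

(i) By \eqref{eq:polar}, $|r_t'|/r_t\le1/r_t+\lambda\lesssim\log n$ and $r_t\theta_t'\le1+\lambda$. Insert this and $|G|\lesssim1$ into \eqref{eq:formula}.

(ii) By \eqref{eq:formula} and \eqref{eq:G}, $\Gamma_t\le|r_t'|/r_t+C\theta_t'$, which is bounded in $t$. We have $\int_0^1\theta_t'\dd t\le\pi/2$. Since $r_t^2=t^2+e^{-2\lambda t}$ is convex, $r_t$ decreases to its minimum and then increases. Hence
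\begin{equation}\label{eq:radial}
\exp\Big(\int_0^1\frac{|r_t'|}{r_t}\dd t\Big)=\frac{r_0r_1}{\min_tr_t^2}\lesssim\log(n)^2 .
\end{equation}

(iii) By \eqref{eq:polar} and $\sigma_t'=-\lambda\sigma_t$, every derivative of $r_t$, $1/r_t$ and $\theta_t$ is a fixed polynomial in $t$, $\lambda$, $\sigma_t$ and $1/r_t$. Those of order at most three are thus bounded by $\polylog(n)$. So is $|x/r_t|$ on the given set. Now apply the chain rule to \eqref{eq:formula} and use \eqref{eq:G}.
\end{proof}

\begin{proof}[Proof of Example~\ref{ex}]
Here $G=0$, so $\Gamma_t=|r_t'|/r_t$. Use the equality in \eqref{eq:radial}, together with $r_0r_1\ge1$ and $r_t^2=(1+\log(\lambda)^2)/\lambda^2$ at $t=\log(\lambda)/\lambda$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:rate}}
Put $R=\lfloor\log n\rfloor$, and let $X$ be $Y$ or one of the $X_t$. By \eqref{eq:f}, the density of $X$ is at most $e^{2L}$ times that of $\mathcal N(0,r^2I_d)$ for some $r^2\le2$. Hence $\E[e^{|X|^2/8}]\lesssim1$, and so
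\begin{equation}\label{eq:tail}
\E\big[(1+|X|)^2\,\mathbf 1_{\{|X|>R\}}\big]\le Ce^{-R^2/9}\le n^{-3}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
\underline{A finite net.} We split $\M_S$ into $J$ groups, with $\log J\lesssim S\log(n)^2$, such that any two members of a group satisfy
\begin{equation}\label{eq:close}
|w_t(x)-\bar w_t(x)|\le(1+|x|)/n\qquad\text{on }[0,1]\times\R^d .
\end{equation}
After deleting units without a nonzero outgoing weight and padding with zeros, all hidden layers have width $S$. A network with $\ell\le K\log n$ hidden layers then has at most $n^3$ positions for its weights. With $b=n^{K+2}$, every layer satisfies $\Lip(A_j)\le b$ and $1+|A_jz|\le b(1+|z|)$. Changing one weight by at most $\delta\coloneqq b^{-\ell-1}$ therefore changes the output at $(t,x)$ by at most $\delta b^\ell(2+|x|)=(2+|x|)/b$.

Group the networks by $\ell$, by the positions of their nonzero weights, and by the intervals $[j\delta,(j+1)\delta)$, $j\in\mathbb Z$, that contain these weights. Changing at most $S\le n$ weights one at a time gives \eqref{eq:close}. For each $\ell$ there are at most $(Cn^{K+3}/\delta)^S$ groups, which gives the bound on $J$.

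\underline{Concentration.} We have $\|w\|_\infty\le\log(n)^K$ on $\M_S$ and $|\sigma_t'|\le\log n$. Expanding the squares in $g$ shows that, for $w,\bar w$ in the same group and some $B=\polylog(n)$,
\[
0\le g(w,y)\le B(1+|y|)^2,\qquad|g(w,y)-g(\bar w,y)|\le B(1+|y|)^2/n .
\]
Let $g_R(w,y)=g(w,y)\mathbf 1_{\{|y|\le R\}}$. By the inequality of \citet{hoeffding}, the mean of $n$ independent variables with values in $[0,H]$ deviates from its expectation by more than $Hs$ with probability at most $2e^{-2ns^2}$. Apply this to one member of each group. With probability at least $1-\frac1{2n}$,
\[
\sup_{w\in\M_S}\Big|\frac1n\sum_{i=1}^ng_R(w,Y_i)-\E[g_R(w,Y)]\Big|\le B(1+R)^2\Big(\sqrt{\frac{\log(4nJ)}{2n}}+\frac2n\Big).
\]
By \eqref{eq:tail}, replacing $g_R$ by $g$ changes the expectations by at most $Bn^{-3}$. It leaves the sums unchanged unless some $|Y_i|>R$, which has probability at most $n^{-2}$. Hence, with probability at least $1-1/n$,
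\[
\Delta\coloneqq\sup_{w\in\M_S}|\Psi_n(w)-\Psi(w)|\le\polylog(n)\sqrt{S/n}.
\]
Finally, $\Psi(\hat v)\le\Psi(w)+2\Delta+1/n$ for every $w\in\M$, and \eqref{eq:pyth} gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
\underline{Interpolation.} Let $m=d+1$ and $N=\lfloor S^{1/m}/\log n\rfloor$. Divide $Q=[0,1]\times[-R,R]^d$ into closed cubes of side $1/N$. With a single variable $\xi$, uniform on $[0,1)$, round $z\in Q$ to the random grid point $[z]$ with coordinates $\lfloor Nz_i+\xi\rfloor/N$. If $z$ lies in one of the cubes, then $[z]$ is a vertex of that cube. Moreover, $[z]$ has mean $z$.

For $k\in\mathbb Z^m$, the event $[z]=k/N$ means that $\xi\in[k_i-Nz_i,\,k_i-Nz_i+1)$ for all $i$. Its probability is the length of an intersection of intervals, namely $\Lambda(Nz-k)$ with the $2$-Lipschitz function
\[
\Lambda(s)=\big(1-\max(0,s_1,\dots,s_m)-\max(0,-s_1,\dots,-s_m)\big)_+ .
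\]
Regarding $v$ as a function of $z=(t,x)$, define
\begin{equation}\label{eq:interp}
Iv(z)=\E\,v([z])=\sum_{k\in\mathbb Z^m\cap NQ}v(k/N)\,\Lambda(Nz-k),\qquad\tilde v_t(x)=Iv(t,\clip(x)),
\end{equation}
where $\clip$ is the projection onto $[-R,R]^d$. Proposition~\ref{prop:reg}(i) gives $\|\tilde v\|_\infty\le\sup_Q|v|\lesssim\log(n)^2$.

\underline{Error and Lipschitz constant.} Let $M=\polylog(n)$ be the bound in Proposition~\ref{prop:reg}(iii). On one cube write $v=T+\rho$, where $T$ is the first order Taylor polynomial at the center. There, $|\rho|\lesssim M/N^2$ and $\Lip(\rho)\lesssim M/N$. Since $[z]$ has mean $z$, we have $IT=T$, so $Iv-v=I\rho-\rho$. On the cube, $I\rho$ is a sum of $2^m$ terms $\rho(k/N)\Lambda(Nz-k)$. Therefore
\begin{equation}\label{eq:fem}
|Iv-v|\lesssim M/N^2,\qquad\Lip(Iv-v)\lesssim M/N
\end{equation}
on every cube, and hence on the convex set $Q$.

As $S\ge n^{1/5}$, the ratio $M/N$ tends to zero. Since $\clip$ is $1$-Lipschitz, we get $\Lip(\tilde v_t)\le\Gamma_t+1$. Thus $\tilde v$ satisfies \eqref{eq:class}, by Proposition~\ref{prop:reg}(ii). Outside $Q$ we have $|x|>R$ and $|\tilde v_t(x)-v_t(x)|\lesssim\log(n)^2(1+|x|)$. So \eqref{eq:fem} and \eqref{eq:tail} yield
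\[
\|\tilde v-v\|_2\lesssim M/N^2+\log(n)^2n^{-3/2}\le\polylog(n)\,S^{-2/m}.
\]

\underline{Size of the network.} We have $s=s_+-(-s)_+$, $\max(s,u)=s+(u-s)_+$ and $\clip(x)_i=(x_i+R)_+-(x_i-R)_+-R$. Hence each summand of $\tilde v$ in \eqref{eq:interp} is a ReLU network with one and the same architecture, which depends only on $d$. Its weights are $\lesssim NR+\log(n)^2\lesssim S^{1/m}$ in modulus. Running these networks in parallel and adding their outputs requires at most $CR^dN^m\le CS/\log n\le S$ nonzero weights. So $\tilde v\in\M_S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\tilde v\in\M$, Propositions~\ref{prop:oracle} and~\ref{prop:approx} show that, with probability at least $1-1/n$,
\[
\|\hat v-v\|_2\le\polylog(n)\Big(S^{-\frac2{d+1}}+(S/n)^{\frac14}\Big).
\]
Proposition~\ref{prop:decomp} with $w=\hat v$ and the second bound in \eqref{eq:class} give \eqref{eq:main}. The stated choice of $S$ is admissible because $\frac15\le\frac{d+1+\eta}q<1$. It yields
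\[
\sigma_{\min}^2=n^{-2/q},\qquad S^{-\frac2{d+1}}\le n^{-2/q},\qquad(S/n)^{\frac14}\lesssim n^{-(1+\alpha)/q}.
\]
As $1+\alpha\le2$, the second claim follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Albergo and Vanden-Eijnden(2023)]{albergo}
M.~S. Albergo and E.~Vanden-Eijnden. Building normalizing flows with stochastic interpolants. \emph{ICLR}, 2023.

\bibitem[Gao et~al.(2024)]{gao}
Y.~Gao, J.~Huang, Y.~Jiao and S.~Zheng. Gaussian-channel regularity and distribution learning with flow matching. arXiv:2404.00551, revised version of a preprint first posted in 2024.

\bibitem[Gao and Jiao(2026)]{gaojiao}
Y.~Gao and Y.~Jiao. Optimal rates for distribution learning with flow matching on compact domains. arXiv:2612.24225, 2026.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30, 1963.

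\bibitem[Hong and Kratsios(2024)]{hong}
R.~Hong and A.~Kratsios. Bridging the gap between approximation and learning via optimal approximation by ReLU MLPs of maximal regularity. arXiv:2409.12335, 2024.

\bibitem[Kim and Milman(2012)]{kim}
Y.-H. Kim and E.~Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. \emph{Math. Ann.} 354, 827--862, 2012.

\bibitem[Kunkel(2025)]{kunkel}
L.~Kunkel. Distribution estimation via Flow Matching with Lipschitz guarantees. arXiv:2509.02337, 2025.

\bibitem[Kunkel and Trabs(2025)]{kt}
L.~Kunkel and M.~Trabs. On the minimax optimality of Flow Matching through the connection to kernel density estimation. Preprint, 2025.

\bibitem[Lipman et~al.(2023)]{lipman}
Y.~Lipman, R.~T.~Q. Chen, H.~Ben-Hamu, M.~Nickel and M.~Le. Flow Matching for generative modeling. \emph{ICLR}, 2023.

\bibitem[Lov\'asz(1983)]{lovasz}
L.~Lov\'asz. Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}, 235--257. Springer, 1983.

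\bibitem[Neeman(2022)]{neeman}
J.~Neeman. Lipschitz changes of variables via heat flow. arXiv:2201.03403, 2022.

\bibitem[Pisier(1986)]{pisier}
G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, 167--241. Springer, 1986.

\bibitem[Salimans and Ho(2022)]{salimans}
T.~Salimans and J.~Ho. Progressive distillation for fast sampling of diffusion models. \emph{ICLR}, 2022.

\bibitem[Schmidt-Hieber(2020)]{sh}
J.~Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.} 48, 1875--1897, 2020.

\bibitem[Shaul et~al.(2023)]{shaul}
N.~Shaul, R.~T.~Q. Chen, M.~Nickel, M.~Le and Y.~Lipman. On kinetic optimal probability paths for generative models. \emph{ICML}, 2023. arXiv:2306.06626.

\bibitem[St\'ephanovitch(2026)]{steph}
A.~St\'ephanovitch. Lipschitz regularity in Flow Matching and Diffusion Models: sharp sampling rates and functional inequalities. arXiv:2604.06065, 2026.

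\bibitem[Wang and Wang(2024)]{wang}
X.~Wang and Z.~Wang. Wasserstein bounds for generative diffusion models with Gaussian tail targets. Preprint, 2024.

\bibitem[Yarotsky(2018)]{yarotsky}
D.~Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. \emph{COLT}, 2018.
\end{thebibliography}

\end{document}
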